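# Energy Bounds for One-Hop and Multiscale Distributed Optimization in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Johansson, Rabi and Johansson proposed to save energy in a sensor network by passing a subgradient iterate to a random neighbor, energy being the distance that messages travel. We ask how much energy it takes to minimize an average of $N$ Lipschitz convex costs to expected accuracy $\varepsilon$. For evenly spread nodes in the unit square and a two-dimensional parameter, their iteration needs worst-case energy $\Omega(\varepsilon^{-2})$ for every route and all nonnegative stepsizes. Along a stationary symmetric Markov chain with hops of length at most $r$, it needs $\Omega(r^{-1}\varepsilon^{-2})$. We construct an algorithm, with two vectors per message and a constant number per node, whose energy is $O(\varepsilon^{-1}\log^{3/2}M)$, where $M=\min\{N,\varepsilon^{-2}\}$. This holds for every planar placement and every parameter dimension. For zero-respecting protocols on the planar grid, in high parameter dimension, we prove the lower bound $\Omega(\varepsilon^{-1})$, and $\Omega(\varepsilon^{-1}\log M)$ under stationary symmetric Markov routing. On grids of any other spatial dimension, our bounds for zero-respecting protocols agree up to a constant.

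## I. INTRODUCTION

Radio transmission drains the batteries of a sensor network, so an optimization algorithm should send few messages over short distances. The Markov randomized incremental subgradient method (MRISM) of Johansson, Rabi and Johansson [10] keeps every transmission to one hop, and in their experiments its estimate travels much less than those of competing schemes. Short hops, however, also spread information slowly. This paper compares algorithms at equal worst-case accuracy and studies how far the energy can then be reduced.

### A. Problem Formulation

After the local variables are minimized out and the objective is divided by $N$, the problem of [10] reads

$$\underset{\theta\in\Theta}{\text{minimize}}\quad f(\theta)=\frac1N\sum_{i=1}^N q_i(\theta). \tag{1}$$

Only node $i$ has access to $q_i$, and $N\ge2$. We normalize the problem as follows.

*Assumption 1:* a) The set $\Theta\subseteq\mathbb R^d$ is closed and convex. b) Each $q_i$ is convex and has a subgradient $g_i(\theta)$ with Euclidean norm $|g_i(\theta)|\le1$ at every $\theta\in\Theta$. c) The initial point $\theta_0\in\Theta$ is within distance 1 of a minimizer $\theta^*$.

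Write $f^*=f(\theta^*)$. An algorithm is *$\varepsilon$-accurate* if, on every such instance, some node outputs $\hat\theta\in\Theta$ with $\mathbb E f(\hat\theta)-f^*\le\varepsilon$.

Node $i$ has a known position $p_i\in[0,1)^k$. The main case is $k=2$. Following [10, Section IV], the *energy* is the total distance travelled by messages, so a message from $i$ to $j$ costs $|p_i-p_j|$. If it must be relayed along a path that is longer by a bounded factor, as on a grid, our upper bounds grow by that factor. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$, and

$$M=\min\{N,\varepsilon^{-2}\}.$$

An *estimate passing* scheme runs one or several copies of

$$\theta_{t+1}=\mathcal P_\Theta\{\theta_t-\alpha_t g_{w_t}(\theta_t)\},\qquad \alpha_t\ge0, \tag{2}$$

where $\mathcal P_\Theta$ is the Euclidean projection, and outputs a convex combination of the iterates. The route $w_t$, the stepsizes and the combination may be adaptive and random. In the randomized incremental subgradient method (RISM) [16], the $w_t$ are independent and uniform. In the MRISM with the Metropolis rule of [10], they form a Markov chain with a symmetric transition matrix that moves only between neighbors.

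### B. Related Work

The trade-off between energy and accuracy was studied for the cyclic method by Rabbat and Nowak [20]. The RISM needs $O(\varepsilon^{-2})$ steps [17], and hence energy $O(\varepsilon^{-2})$. Later analyses of Markov sampling [6], [7] and of token methods with memory at the nodes [7], [9] count steps rather than distance.

Primal-dual methods solve (1) on a fixed network in $O(\varepsilon^{-1})$ communication rounds [11], [21], and [23] allows different links to run at different rates. A round that connects a whole planar grid costs $\Omega(\sqrt N)$. Woodworth and Srebro [22] showed that about $\sqrt M/\varepsilon$ proximal calls are necessary and sufficient. Their methods call uniformly random nodes, at a cost of order one each.

The best planar energy that we can assemble from published tools is about $M^{1/4}/\varepsilon$, which is $\varepsilon^{-3/2}$ in a large network. It comes from sampling $M$ nodes, smoothing their costs, and running the method of [1] with batches of size $\sqrt M$, each visited along a short tour. Corollary 6 replaces the factor $M^{1/4}$ by $\log^{3/2}M$.

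Several ingredients of our algorithm are known:

- Stored corrections to the subgradient appear in Point-SAGA [5] and ProxSkip [15], and on several levels in [8].
- Geographic hierarchies have been used for averaging [18], space-filling curves for routing [19], and occasional long jumps for random-walk learning [12].
- The Poisson equation is a standard tool for Markov noise [3].
- Averaging the state between cycles is the Krasnosel'skii–Mann device, and comparison points that depend on the run are treated in [17].

The new element is to update the corrections with the Green's function of the routing chain. The error caused by Markov sampling then cancels in expectation, and the chain can be chosen to minimize energy.

For the lower bounds we use the chain functions of [2], arranged in pairs as in [22], the zero-respecting model of [4], and the classical slowness of alternating projections. Theorem 11a is a geometric reading of [22], and Theorem 12 is a standard sampling argument. Theorems 10 and 11b are, to our knowledge, new.

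### C. Outline

Section II gives the algorithm and bounds its error and energy. Section III proves the lower bounds. Section IV compares the results on grids, and Section V states what remains open.

## II. MULTISCALE OPTIMIZATION ALGORITHM

We may assume that $N$ is a power of two. Otherwise, let some of the nodes each simulate one extra node with zero cost, and halve $\varepsilon$.

There is a surjection $\psi:[0,1]\to[0,1]^k$ with $|\psi(s)-\psi(s')|\le c_k|s-s'|^{1/k}$ [14]. Choose a preimage of every $p_i$ and sort the nodes by it. The *clusters* of level $\ell$ are the $2^\ell$ consecutive blocks of $N/2^\ell$ nodes. Their preimages lie in intervals of total length at most one. By concavity, their mean diameter $D_\ell$ satisfies

$$D_\ell\le c_k2^{-\ell/k}. \tag{3}$$

Let $A_\ell(w)$ be the cluster of level $\ell$ that contains $w$. Fix a depth $H$ with $2\le 2^H\le N$, and call the clusters of level $H$ *leaves*. Also fix rates

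$$0<\lambda_0\le\dots\le\lambda_{H-1}\le\lambda_H=1.$$

The route moves from $w$ by drawing a fresh level $J\in\{0,\dots,H\}$ with $\Pr(J\le\ell)=\lambda_\ell$, and then a uniform node of $A_J(w)$. Its transition matrix is symmetric.

For a cluster $A$ of level less than $H$, let $\chi_A$ equal $1$ on its first half, $-1$ on its second half, and $0$ elsewhere. Let $\mathcal H$ be the space of functions $h=\sum_Ah_A\chi_A$ with $h_A\in\mathbb R^d$. These are exactly the $\mathbb R^d$-valued functions on the nodes that have mean zero and are constant on leaves. For functions on the nodes, put $\|h\|^2=N^{-1}\sum_i|h(i)|^2$. Define

$$z_w=\sum_{\ell<H}\frac{2^\ell}{\lambda_\ell}\chi_{A_\ell(w)}(w)\,\chi_{A_\ell(w)},\qquad \Lambda^2=\sum_{\ell<H}\frac{2^\ell}{\lambda_\ell^2},$$

$$b_\ell=\frac{2^\ell}{\Lambda\lambda_\ell},\qquad b=\sum_{\ell<H}b_\ell,\qquad \alpha=\frac1{\Lambda+b}.$$

When $2^H=N$, we have $z_w(i)=N[\Gamma]_{wi}-1$, where $\Gamma$ is the fundamental matrix of the chain. In [10] this matrix governs the error bound. Here it is used in the update.

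### Algorithm 1 Multiscale incremental subgradient method.

- 1: Set $S_0:=(\theta_0,0)\in\Theta\times\mathcal H$.
- 2: **for** $j=0,\dots,K-1$ **do**
- 3: Set $(\theta,h):=S_j$ and draw a uniform node $w$.
- 4: **repeat**
- 5: $\theta^+:=\mathcal P_\Theta\{\theta-\alpha(g_w(\theta)-h(w))\}$.
- 6: $h:=h-\Lambda^{-1}z_w\cdot(\theta^+-\theta)$, and then $\theta:=\theta^+$.
- 7: Draw $J$ and replace $w$ by a uniform node of $A_J(w)$.
- 8: **until** $J=0$
- 9: Set $S_j'=(\theta_j',h_j'):=(\theta,h)$ and $S_{j+1}:=(S_j+S_j')/2$.
- 10: **end for**
- 11: Output $\hat\theta:=K^{-1}\sum_j\theta_j'$.

Lines 5–7 form a *step*, and lines 3–8 form a *cycle*. Although $h$ is a function on the whole network, Lemma 4 shows that one short message is enough to maintain it.

### A. Preliminaries

The analysis rests on three lemmas. The first says that $z_w$ solves the Poisson equation of the route. For $e\in\mathcal H$, let $Z_we=N^{-1}\sum_i z_w(i)e(i)$.

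*Lemma 2:* We have $\|z_w\|=\Lambda$ and $z_w(w)=\Lambda b$. For $e\in\mathcal H$, the mean of $Z_we$ over $w$ is zero. If $w^+$ is the successor of $w$, then

$$\mathbb E[Z_{w^+}e\mid w]=Z_we-e(w).$$

*Proof:* The $\chi_A$ are orthogonal, and $\|\chi_A\|^2=2^{-\ell(A)}$, where $\ell(A)$ is the level of $A$. This gives the norm of $z_w$, and $z_w(w)$ is read from the definition. It also gives

$$Z_we=\sum_A e_A\chi_A(w)/\lambda_{\ell(A)},$$

which has mean zero. The average of $\chi_A$ over $A_J(w)$ is $0$ if $J\le\ell(A)$ and $\chi_A(w)$ otherwise. Hence $\mathbb E[\chi_A(w^+)\mid w]=(1-\lambda_{\ell(A)})\chi_A(w)$, and the last claim follows. ■

The second lemma measures the progress made in one cycle. Give $\mathbb R^d\times\mathcal H$ the Hilbert norm

$$\|(\theta,h)\|^2=2|\theta|^2+\|h\|^2.$$

Let $F_i$ be the average of the costs in the leaf of $i$. It is 1-Lipschitz on $\Theta$. For $X=(x,y)\in\Theta\times\mathcal H$, put

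$$\Phi_X(i,\theta)=F_i(\theta)-F_i(x)-\langle y(i),\theta-x\rangle .$$

Finally, let $\eta=1/(\lambda_0\Lambda)$. Since $\Lambda\ge1/\lambda_0$, we have $\eta\le1$ and $\Lambda\ge1$.

*Lemma 3:* Under Assumption 1, start a cycle from a fixed $S\in\Theta\times\mathcal H$. Let $S'=(\theta',h')$ be its result, and let $w'$ be the node that makes its last update. Then $w'$ is uniform, and for every $X\in\Theta\times\mathcal H$,

$$\mathbb E\|S'-X\|^2\le\|S-X\|^2-2\eta\,\mathbb E\Phi_X(w',\theta')+\frac{4\eta}{\Lambda}. \tag{4}$$

Both expectations are finite.

*Proof:* Consider the function

$$\begin{aligned}W(\theta,h,w)&=|\theta-x|^2+\|h-y+\Lambda^{-1}z_w\cdot(\theta-x)\|^2\\ &=\|(\theta,h)-X\|^2+2\Lambda^{-1}\langle Z_w(h-y),\theta-x\rangle .\end{aligned}\tag{5}$$

Follow one step from $(\theta,h,w)$ to $(\theta^+,h^+,w^+)$. Write $\Delta=\theta^+-\theta$ and $g=g_w(\theta)$. The projection in line 5 gives

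$$\langle(\Lambda+b)\Delta+g-h(w),\theta^+-x\rangle\le0.$$

Since $h^+(w)=h(w)-b\Delta$, this is equivalent to

$$|\theta^+-x|^2-|\theta-x|^2\le\frac2\Lambda\langle h^+(w)-g,\theta^+-x\rangle-|\Delta|^2. \tag{6}$$

Line 6 leaves $h+\Lambda^{-1}z_w\cdot\theta$ unchanged. By the first form of (5), the change in $W$ due to lines 5–6 is therefore the left side of (6). By the second form and Lemma 2, the expected change due to line 7 is

$$-\frac2\Lambda\langle h^+(w)-y(w),\theta^+-x\rangle.$$

The terms in $h^+(w)$ cancel. The expected change over the step is thus at most

$$-\frac2\Lambda\langle g-y(w),\theta^+-x\rangle-|\Delta|^2. \tag{7}$$

Now let $(\theta^t,h^t,w^t)$, $t\ge0$, be obtained by repeating lines 5–7 forever. Let $R$ be the number of steps in the cycle. Put $W^t=W(\theta^t,h^t,w^t)$ and $\Phi^t=\Phi_X(w^t,\theta^{t+1})$.

In (7), convexity gives

$$\langle g,\theta^+-x\rangle\ge q_w(\theta)-q_w(x)-|\Delta|.$$

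Given the earlier nodes, the earlier levels and the leaf of $w^t$, the node $w^t$ is uniform in that leaf. The same data determine $\theta^t$ and the event $\{t<R\}$. We may therefore replace $q_w$ by $F_w$ in expectation. Moreover, $F_w(\theta)\ge F_w(\theta^+)-|\Delta|$ and $4|\Delta|/\Lambda-|\Delta|^2\le4/\Lambda^2$. Hence, both for $I=1$ and for $I=\mathbf 1\{t<R\}$,

$$\mathbb E[I(W^{t+1}-W^t)]\le\mathbb E\Big[I\Big(-\frac2\Lambda\Phi^t+\frac4{\Lambda^2}\Big)\Big]. \tag{8}$$

Each $W^t$ takes finitely many values, and $|\Phi^t|\le c\sqrt{W^{t+1}}$ with $c$ depending only on $y$. So (8) with $I=1$ shows that $\sqrt{\mathbb EW^t}$ grows at most linearly. As $R$ is geometric, the Cauchy–Schwarz inequality gives $\mathbb E\sum_{t<R}|\Phi^t|<\infty$. Sum (8) with $I=\mathbf 1\{t<R\}$ and apply Fatou's lemma to get

$$\mathbb EW^R\le\mathbb EW^0-\frac2\Lambda\mathbb E\sum_{t<R}\Phi^t+\frac4{\lambda_0\Lambda^2}.$$

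The nodes $w^0$ and $w^R$ are uniform, and $w^R$ is independent of $S'$. By (5) and Lemma 2, $\mathbb EW^0=\|S-X\|^2$ and $\mathbb EW^R=\mathbb E\|S'-X\|^2$.

After each update, the cycle ends with probability $\lambda_0$, independently of the past. Hence $\mathbb E\Phi^{R-1}=\lambda_0\mathbb E\sum_{t<R}\Phi^t$, which proves (4). Finally, every $w^t$ is uniform given the whole sequence of levels, so $w'=w^{R-1}$ is uniform. ■

The third lemma accounts for communication. A *token* is a single message that is passed from node to node.

*Lemma 4:* Algorithm 1 can be executed by one token that carries two vectors of $\mathbb R^d$, a level and a cycle number. Each node stores a constant number of vectors. The expected number of steps is $K/\lambda_0$, and the expected energy is at most

$$\frac{2K}{\lambda_0}\sum_{\ell=0}^H\lambda_\ell D_\ell. \tag{9}$$

*Proof:* For each cluster $A$ of level $\ell<H$, call the last node of its first half its *head*. Different clusters have different heads. The head stores $h_A$.

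While $w$ stays in one half of $A$, the sign $\chi=\chi_A(w)$ is constant, and lines 5–6 preserve

$$u_A=\chi h_A+b_\ell\theta .$$

They do not change $h_A$ when $w\notin A$. The token carries $\theta$ and $u=\sum_{\ell<H}u_{A_\ell(w)}$. Node $w$ can then compute $h(w)=u-b\theta$ and perform its update.

If $J=H$, the token goes directly to the next node. Otherwise it climbs through the heads of $A_{H-1}(w),\dots,A_J(w)$. Each of them subtracts its stored $u_A$ from $u$ and recovers $h_A=\chi(u_A-b_\ell\theta)$.

The token then descends from level $J$. Each head on the way draws a fair sign $\chi$, stores the new $u_A$, adds it to $u$, and sends the token to the head of the chosen half. At level $H-1$, it sends the token to a uniform node of the chosen leaf.

Every cycle begins and ends at the head of level 0, which averages $\theta$ in line 9 and forms the output. The averaging of $h_A$ can wait until its head first sees a new cycle number, because line 9 does not change $h_A$ in a cycle that avoids $A$. For this purpose the head keeps the value that $h_A$ had at the start of the last cycle that visited it.

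A move from $w$ to $w^+$ costs at most

$$\sum_{\ell=J}^H\big(\operatorname{diam}A_\ell(w)+\operatorname{diam}A_\ell(w^+)\big).$$

The initial descent takes the place of the descent omitted after the last step. Given the levels, all visited nodes are uniform, so the conditional mean of this bound is $2\sum_{\ell\ge J}D_\ell$. A cycle has mean length $1/\lambda_0$, and Wald's identity gives (9). ■

### B. Convergence

Inequality (4) evaluates each $F_i$ only at points produced in its own leaf. To obtain a bound on $f$ at a single point, we choose $y$ after the run. The averaging in line 9 supplies a negative quadratic term that pays for this choice.

*Theorem 5:* Under Assumption 1, the output of Algorithm 1 satisfies

$$\mathbb Ef(\hat\theta)-f^*\le\frac{9\lambda_0\Lambda}{K}+\frac2\Lambda .$$

*Proof:* For $X=(\theta^*,0)$ we have $|\Phi_X(w',\theta')|\le\|S'-X\|$. So (4) gives $\mathbb E\|S'-X\|^2\le2\|S-X\|^2+12$, and all $S_j$ and $S_j'$ are square integrable.

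For a cycle started at a fixed $S$, define the deterministic functions

$$\bar U(S)=\mathbb E[S'-S],\qquad v(S)=\mathbb E\|S'-S\|^2,$$

$$\bar\theta(S)=\mathbb E\theta',\qquad \bar\Phi(S,X)=\mathbb E\Phi_X(w',\theta').$$

Expanding the square in (4) yields

$$\eta\bar\Phi(S,X)\le\langle\bar U(S),X-S\rangle-\tfrac12v(S)+2\eta/\Lambda. \tag{10}$$

This holds for all pairs $(S,X)$, so we may substitute any random pair.

Let $\tilde\theta=K^{-1}\sum_j\bar\theta(S_j)\in\Theta$. Let $\gamma_i$ be the average of the subgradients at $\tilde\theta$ over the leaf of $i$, and let $\bar\gamma$ be the mean of the $\gamma_i$. Choose $X=(\theta^*,y)$ with $y(i)=\gamma_i-\bar\gamma$. Then $y\in\mathcal H$ and $\|y\|\le1$, so $\|X-S_0\|^2\le3$.

Since $\gamma_i$ is a subgradient of $F_i$ at $\tilde\theta$,

$$\Phi_X(i,\theta)\ge F_i(\tilde\theta)-F_i(\theta^*)+\langle\bar\gamma,\theta-\tilde\theta\rangle-\langle y(i),\tilde\theta-\theta^*\rangle .$$

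The last node of a cycle is uniform, and therefore

$$\bar\Phi(S_j,X)\ge f(\tilde\theta)-f^*+\langle\bar\gamma,\bar\theta(S_j)-\tilde\theta\rangle.$$

Summing over $j$ gives

$$\sum_j\bar\Phi(S_j,X)\ge K(f(\tilde\theta)-f^*). \tag{11}$$

Put $U_j=S_j'-S_j$ and $\sigma^2=\sum_j\mathbb E\|U_j\|^2=\sum_j\mathbb Ev(S_j)$. Because $S_{j+1}=S_j+U_j/2$,

$$\langle U_j,X-S_j\rangle=\|S_j-X\|^2-\|S_{j+1}-X\|^2+\tfrac14\|U_j\|^2.$$

It follows that

$$\mathbb E\sum_j\langle U_j,X-S_j\rangle\le3+\sigma^2/4. \tag{12}$$

The vectors $Y_j=U_j-\bar U(S_j)$ are martingale differences. Thus $\mathbb E\|\sum_jY_j\|^2\le\sigma^2$ and $\mathbb E\langle Y_j,S_j-S_0\rangle=0$. Consequently,

$$\Big|\mathbb E\sum_j\langle Y_j,X-S_j\rangle\Big|=\Big|\mathbb E\Big\langle\sum_jY_j,X-S_0\Big\rangle\Big|\le\sqrt3\,\sigma. \tag{13}$$

The first component of $\sum_jY_j$ is $K(\hat\theta-\tilde\theta)$, so $K\,\mathbb E|\hat\theta-\tilde\theta|\le\sigma/\sqrt2$. Combine this with (10)–(13), the Lipschitz property of $f$, and $\eta\le1$:

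$$\eta K(\mathbb Ef(\hat\theta)-f^*)\le3+\Big(\sqrt3+\frac1{\sqrt2}\Big)\sigma-\frac{\sigma^2}4+\frac{2\eta K}\Lambda .$$

The first three terms sum to at most $3+(\sqrt3+1/\sqrt2)^2<9$. Dividing by $\eta K$ proves the theorem. ■

It remains to choose the rates so that (9) is small for a given $\Lambda$.

*Corollary 6:* Let $0<\varepsilon\le1/2$. For every placement of the nodes, Algorithm 1 can be tuned to be $\varepsilon$-accurate under Assumption 1, for all $d$, with $O(\varepsilon^{-2})$ expected subgradient evaluations and expected energy

$$\begin{cases}O(\varepsilon^{-1}),&k=1,\\ O(\varepsilon^{-1}\log^{3/2}M),&k=2,\\ O(\varepsilon^{-1}M^{1/2-1/k}),&k\ge3.\end{cases}$$

*Proof:* Let $H=\lceil\log_2M\rceil$ and $B=\sum_{\ell<H}2^{\ell(1-2/k)/3}$. For $\ell<H$, set

$$\lambda_\ell=\min\Big\{1,\ \frac\varepsilon4\sqrt B\,2^{\ell(1+1/k)/3}\Big\}.$$

Without the truncation at 1, we would have $\Lambda^2=16\varepsilon^{-2}$. The truncation adds at most $2^H\le2\varepsilon^{-2}$, so $16\varepsilon^{-2}\le\Lambda^2\le18\varepsilon^{-2}$.

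Take $K=\lceil18\lambda_0\Lambda/\varepsilon\rceil$. Theorem 5 gives accuracy $\varepsilon$, and $K/\lambda_0\le19\Lambda/\varepsilon\le81\varepsilon^{-2}$.

By (3), $\sum_{\ell<H}\lambda_\ell D_\ell\le c_k\varepsilon B^{3/2}/4$. If $2^H=N$, then $D_H=0$. Otherwise $2^H\ge\varepsilon^{-2}$, and

$$D_H\le c_k\varepsilon2^{H(1/2-1/k)}\le\sqrt2\,c_k\varepsilon B^{3/2}.$$

Hence (9) is $O(B^{3/2}/\varepsilon)$. Finally, $B=O(1)$ for $k=1$, $B=H$ for $k=2$, and $B=O(M^{(1-2/k)/3})$ for $k\ge3$. ■

In the plane, the chosen rate of jumps across distances of order $s$ is proportional to $1/s$. Every distance scale thus receives the same energy budget.

## III. LOWER BOUNDS

No energy is needed if all nodes coincide, so lower bounds require the nodes to be spread out.

*Assumption 7:* For some power of two $n_0\ge4$, each of the $N_0=n_0^k$ dyadic cubes of side $1/n_0$ contains at least $N/(2N_0)$ nodes.

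A regular grid whose side is a power of two, at least 4, satisfies this with $N_0=N$. By a Chernoff bound, the uniform random placement used in [10] satisfies it with high probability for some $N_0$ of order $N/\log N$.

Put $M_0=\min\{N_0,\varepsilon^{-2}\}$. Throughout this section, $\varepsilon$ is smaller than a constant that depends only on $k$. A lower bound on energy refers to the expected energy on the worst instance.

We use two restrictions on algorithms.

- An algorithm is *Markov routed* if it evaluates subgradients only at the successive nodes $w_0,\dots,w_T$ of a Markov chain, along which a token travels. The transition matrix is symmetric and $w_0$ is uniform. The matrix and the number $T$ are fixed independently of the costs. Writing $\xi=|p_{w_1}-p_{w_0}|$, the expected energy is at least $T\,\mathbb E\xi$.
- A protocol is *zero-respecting* if the following holds when $\Theta=\mathbb R^d$ and $\theta_0=0$. A node queries, sends and outputs only vectors supported on coordinates that it *knows*. It knows a coordinate once that coordinate is nonzero in a vector it has received or in a subgradient it has evaluated. Memory, local work, and the number and size of messages are unrestricted.

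Algorithm 1 is zero-respecting. It becomes Markov routed if we run exactly $\lceil2K/\lambda_0\rceil$ steps, use the first $K$ cycles, and output $\theta_0$ if fewer than $K$ have ended. By Chebyshev's inequality, the last event has probability at most $1/K\le\varepsilon/18$. Since $f(\theta_0)-f^*\le1$, Corollary 6 holds for this version too.

### A. Preliminaries

Let $\rho=2^{-k-1}$. Call a power of two $n$ *admissible* if

$$2\le n\le n_0/2\qquad\text{and}\qquad\varepsilon n^{k/2}\le\rho/16 .$$

The value $n=2$ is admissible, and the largest admissible $n$ has $n^k=\Omega(M_0)$. There are $\Omega(\log M_0)$ admissible values.

For admissible $n$, divide $[0,1)^k$ into $m=n^k$ cubes of side $1/n$. In each, take the lower corner cube of side $1/(2n)$ and select $\lceil\rho N/m\rceil$ of its nodes, as Assumption 7 permits. This gives *groups* $V_1,\dots,V_m$. Each holds the same fraction $\mu\ge\rho/m$ of the nodes, and different groups are at least $1/(2n)$ apart.

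A *switch* is a visit of the route to a group such that the previous visit to any group was to a different one. Our first lemma limits how often a symmetric chain can switch.

*Lemma 8:* For a Markov routed algorithm, the expected number of switches is at most $T\,\mathbb E\min\{1,16n^2\xi^2\}$.

*Proof:* Reversing time shows that the probability of a switch into $V_j$ at a given step is at most

$$\frac1N\sum_{i\in V_j}\Pr\nolimits_i(\text{the chain reaches another group before it returns to }V_j).$$

By Dirichlet's principle [13, Chapter 2], this quantity equals the minimum of $\frac12\mathbb E(v(w_1)-v(w_0))^2$ over functions $v$ that are 1 on $V_j$ and 0 on the other groups. For a reducible chain, apply the principle to each class.

Use $v_j(i)=\max\{0,1-4n\operatorname{dist}(p_i,V_j)\}$. These functions have disjoint supports, so at most two of them change in one step. Each changes by at most $\min\{1,4n\xi\}$. Summing over $j$ and over the steps gives the claim. ■

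Our second lemma shows that information must pass between groups many times.

*Lemma 9:* Let $d\ge\varepsilon^{-2}$ and let $n$ be admissible. There is an instance on which every $\varepsilon$-accurate zero-respecting protocol has expected energy at least $\rho\sqrt m/(128n\varepsilon)$. If the protocol is Markov routed, it makes at least $\rho\sqrt m/(32\varepsilon)$ switches in expectation.

*Proof:* Let $L=\lfloor\rho/(4\varepsilon\sqrt m)\rfloor$. Admissibility gives $L-1\ge\rho/(8\varepsilon\sqrt m)$ and $mL/2\le d$.

Arrange the groups in $m/2$ pairs, and give each pair its own coordinates $x_1,\dots,x_L$. Let $x_0$ denote the constant $\beta=(mL/2)^{-1/2}$. The nodes in the two groups of a pair have the costs

$$\frac1{\sqrt L}\sum_{a\text{ odd}}|x_a-x_{a-1}|\qquad\text{and}\qquad\frac1{\sqrt L}\sum_{a\text{ even}}|x_a-x_{a-1}|,$$

respectively, where $1\le a\le L$. All other costs are zero. Subgradients are formed with $\operatorname{sign}(0)=0$.

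A coordinate occurs at most once in each cost, so the subgradients have norm at most one. Setting all the coordinates in use to $\beta$ gives a minimizer of norm one, and $f^*=0$.

Call a pair *finished* if its coordinate $x_L$ ever becomes known. By the triangle inequality, every unfinished pair contributes at least

$$\frac{\mu\beta}{\sqrt L}\ge\frac{\sqrt2\,\rho}{m^{3/2}L}\ge\frac{4\varepsilon}m$$

to $f(\hat\theta)$. Thus at most $m/4$ pairs are unfinished in expectation, and at least $m/4$ are finished.

The coordinates of a pair become known in order. Indeed, suppose that none beyond $x_a$ is known anywhere. Then only $x_{a+1}$ can be new in a subgradient. It must come from the term $|x_{a+1}-x_a|$, evaluated at a point with $x_a\neq0$.

Let $1\le a<L$. Until $x_{a+1}$ becomes known, a node outside the group that owns $|x_a-x_{a-1}|$ can learn $x_a$ only from a message. So between the first appearances of $x_a$ and $x_{a+1}$, a chain of messages leads from one group of the pair to the other. Call this a *handover*. The expected number of handovers is at least

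$$\frac m4(L-1)\ge\frac{\rho\sqrt m}{32\varepsilon}.$$

Each handover travels at least $1/(4n)$ inside the open $1/(4n)$-neighborhood of the sending group. These neighborhoods are disjoint for different groups. Handovers of the same pair occupy disjoint time intervals. No distance is therefore counted twice, and the energy bound follows.

Under Markov routing, the interval of each handover contains a switch into the receiving group. These switches are distinct. ■

### B. Energy Bounds

We begin with the iteration of [10]. Two dimensions and linear costs are enough to make it expensive.

*Theorem 10:* Let Assumption 7 hold and let $d\ge2$. Every $\varepsilon$-accurate estimate passing scheme needs energy $\Omega(\varepsilon^{-2})$. If each copy of (2) is Markov routed with hops of length at most $r$, the scheme needs energy $\Omega(r^{-1}\varepsilon^{-2})$.

*Proof:* It suffices to treat $d=2$. Take $n=2$, define $\varphi\in(0,\pi/4)$ by $\sin\varphi=\varepsilon/\mu$, and let

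$$\Theta=\{(x,y):|y|\le x\tan\varphi\},\qquad\theta_0=(1,0).$$

Give the nodes of $V_1$ the cost $x\sin\varphi-y\cos\varphi$, and those of $V_2$ the cost $x\sin\varphi+y\cos\varphi$. All other costs are zero. Then $f(x,y)=2\varepsilon x$ and $\theta^*=0$.

Let $e_\pm=(\cos\varphi,\pm\sin\varphi)$ be the directions of the two edges of $\Theta$. An update in $V_1$ moves $\theta$ perpendicularly toward the upper edge, and the projection stops it there. It therefore preserves $\langle\theta,e_+\rangle$, whatever the stepsize. In the same way, an update in $V_2$ preserves $\langle\theta,e_-\rangle$. Other nodes do not move $\theta$.

On $\Theta$ we have

$$|\theta|\cos2\varphi\le\langle\theta,e_\pm\rangle\le|\theta|.$$

So during any period in which only one of the two groups is visited, $|\theta|$ stays at least $\cos2\varphi$ times its value at the start of the period.

Let $\nu$ be the number of alternations between $V_1$ and $V_2$, summed over all copies. Every iterate, and hence the output, has

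$$x\ge(\cos2\varphi)^{\nu+2}\ge1-2(\nu+2)\varepsilon^2/\mu^2 .$$

Accuracy requires the output to have $\mathbb Ex\le1/2$. Thus $\mathbb E\nu\ge\mu^2/(4\varepsilon^2)-2$. Each alternation costs at least $1/4$, which proves the first claim.

Each alternation also contains a switch. By Lemma 8, a copy with $\xi\le r$ makes at most $64r\,T\,\mathbb E\xi$ switches in expectation. Summing over the copies proves the second claim. ■

Next we allow memory and long messages. Part b) uses a different instance at each scale, and one chain has to serve all of them.

*Theorem 11:* Let Assumption 7 hold and let $d\ge\varepsilon^{-2}$. Consider an $\varepsilon$-accurate zero-respecting protocol.

a) It needs energy $\Omega(\varepsilon^{-1})$ for $k\le2$, and $\Omega(\varepsilon^{-1}M_0^{1/2-1/k})$ for $k\ge3$.

b) If $k=2$ and it is Markov routed, it needs energy $\Omega(\varepsilon^{-1}\log M_0)$, and $T=\Omega(\varepsilon^{-1}\sqrt{M_0})$. If its hops have length at most $r$, it also needs energy $\Omega(r^{-1}\varepsilon^{-1})$.

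*Proof:* For a), apply Lemma 9 with $n=2$ when $k\le2$, and with the largest admissible $n$ when $k\ge3$.

For b), we have $\sqrt m=n$. Lemmas 8 and 9 give, for every admissible $n$,

$$T\,\mathbb E\min\{n^{-1},16n\xi^2\}\ge\frac\rho{32\varepsilon}. \tag{14}$$

Neither $T$ nor the law of $\xi$ depends on the instance, so we may add these inequalities. For fixed $\xi>0$, split the sum over powers of two at $n=1/(4\xi)$. Each part is a geometric series with sum at most $8\xi$. Therefore

$$16\,T\,\mathbb E\xi\ge\frac\rho{32\varepsilon}\cdot\#\{\text{admissible }n\},$$

which is the first claim. The second follows from (14) with the largest admissible $n$. The third follows from (14) with $n=2$ and $\xi^2\le r\xi$. ■

In a large network, part a) needs neither a high dimension nor the zero-respecting condition, provided that there is a single token. In particular, it holds for the scalar parameter considered in [10].

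*Theorem 12:* Let Assumption 7 hold with $k\ge2$ and $N_0\ge\varepsilon^{-2}$, and let $d=1$. Consider an $\varepsilon$-accurate algorithm with one token, in which only the holder of the token acts. It needs energy $\Omega(\varepsilon^{-2+2/k})$, even if the token may carry entire cost functions.

*Proof:* Use the largest admissible $n$, so that $m$ is of order $\varepsilon^{-2}$. Let $\Theta=[-1,1]$ and $\theta_0=0$. Draw independent fair signs $s_1,\dots,s_m$. Give the nodes of $V_j$ the cost $s_j\theta$, and all other nodes the cost zero. With $Q=\sum_js_j$,

$$f(\hat\theta)-f^*=\mu(|Q|+\hat\theta Q).$$

Since $\mathbb EQ^2=m$ and $\mathbb EQ^4\le3m^2$, Hölder's inequality gives $\mathbb E|Q|\ge\sqrt{m/3}$.

Let $\nu$ be the number of groups visited, and let $Q'$ be the sum of their signs. Given the history, the unvisited signs remain independent and fair. Hence $\mathbb E[\hat\theta Q]=\mathbb E[\hat\theta Q']$, and optional stopping gives $\mathbb E[Q'^2]=\mathbb E\nu$. Accuracy now implies

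$$\sqrt{m/3}-\sqrt{\mathbb E\nu}\le\varepsilon/\mu\le\sqrt m/16.$$

Thus $\mathbb E\nu\ge m/4$. The energy is at least $(\nu-1)/(2n)$, whose mean is $\Omega(m^{1-1/k})$. Some choice of signs attains at least this mean. ■

## IV. EXAMPLES

Consider a regular grid whose side is a power of two, so that $M_0=M$. Table I lists the planar results, where neighbors are $r=N^{-1/2}$ apart.

TABLE I

WORST-CASE ENERGY FOR SMALL $\varepsilon$ ON THE PLANAR GRID. THE FIRST TWO ROWS ASSUME $d\ge2$, AND THE NEXT FOUR ASSUME $d\ge\varepsilon^{-2}$.

| Processing | Route | Energy |
|---|---|---|
| Estimate passing | Markov routed between neighbors (MRISM) | $\Omega(\sqrt N\,\varepsilon^{-2})$ |
| Estimate passing | Any | $\Omega(\varepsilon^{-2})$, attained by the RISM |
| Zero-respecting | Markov routed between neighbors | $\Omega(\sqrt N\,\varepsilon^{-1})$ |
| Zero-respecting | Markov routed, independent uniform nodes | $\Omega(\sqrt M\,\varepsilon^{-1})$ |
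| Zero-respecting | Markov routed | $\Omega(\varepsilon^{-1}\log M)$ |
| Zero-respecting | Any | $\Omega(\varepsilon^{-1})$ |
| Algorithm 1, any $d$ | Markov routed, multiscale | $O(\varepsilon^{-1}\log^{3/2}M)$ |

At equal worst-case accuracy, the MRISM with a uniform starting node uses $\Omega(\sqrt N)$ times the energy of the RISM. Running several estimates, as suggested in [10, Section III], does not remove this loss. The experiments of [10] are consistent with these bounds, since they use a scalar parameter and identically distributed data, and they do not fix the accuracy.

On a line, the optimal energy of zero-respecting protocols for $d\ge\varepsilon^{-2}$ is of order $\varepsilon^{-1}$. On the three-dimensional grid it is of order $\varepsilon^{-1}M^{1/6}$, which is $\varepsilon^{-4/3}$ in a large network. Algorithm 1 attains both.

## V. CONCLUSIONS

On a planar grid with a vector parameter, no choice of route or nonnegative stepsizes brings the worst-case energy of estimate passing below order $\varepsilon^{-2}$. One extra vector in the message, a few vectors at each node, and jumps at all scales reduce it to $O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$, however many nodes there are. Unlike the MRISM, the algorithm needs a cluster hierarchy. We have not charged for building it or for broadcasting the output.

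For zero-respecting protocols on grids, in high parameter dimension, the bounds are tight in every spatial dimension except two. In the plane we have not determined the exact power of the logarithm. The remaining gap is $\sqrt{\log M}$ for Markov routed protocols and $\log^{3/2}M$ for general routes.
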